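# The general auction for optimal transport, run without ε-scaling, is EXPTIME-complete to predict

Claude

*Autonomous unpublished manuscript*

**Summary.** The general auction of Walsh and Dieci solves transport problems without splitting weights into units, and returns a plan within $L\varepsilon$ of optimal. We show that, when it is run without $\varepsilon$-scaling, deciding whether it returns an optimal plan is EXPTIME-complete. This holds for a fixed number of sinks and sources, with integer data written in binary. It holds for Jacobi and for lowest-index Gauss–Seidel bidding, with or without the Hungry Cannibal rule. It follows, with no complexity assumption, that no polynomial-time algorithm reproduces the auction's output. The proof turns two claim lists into the memory of a Turing machine.

## 1 Introduction

An integer transport problem of total weight $L$ can be expanded into an assignment problem with $L$ persons and then solved by auction [2, 3]. The expansion is exponentially larger than the input. Walsh and Dieci [12] avoid it by letting sinks bid for whole quantities and recording the accepted bids in *claim lists*. They prove that this *general auction* terminates within $L\varepsilon$ of the optimal cost, where $\varepsilon$ is the step size.

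Their analysis gives no bound on time or storage. They also observe that the method can be exactly optimal at fairly large step sizes, and that suitable step sizes are hard to identify beforehand [12, Section 5.3]. One might hope for an efficient test for exact optimality, or for an implementation that compresses the claim lists and skips repetitive bidding.

We show that, without $\varepsilon$-scaling, neither can run in polynomial time. On one fixed complete bipartite graph, deciding whether the returned plan is optimal is EXPTIME-complete for the two bidding schedules defined below (Theorem 5). Any algorithm that computes the returned cost therefore needs time $(LC/\varepsilon)^{\Omega(1)}$ in the worst case, where $C$ is the largest absolute cost. For integer weights the auction itself needs $O(L(C/\varepsilon+1))$ iterations, so this lower bound is tight up to its exponent.

## 2 Background

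Most lower bounds for auctions count iterations. The assignment auction can need a number of bids proportional to $C/\varepsilon$; see [10]. Konrad, Naidu, Walton and Wang [7] recently proved a tight quadratic bound for a matching auction. Bounds of this kind leave open whether the same output could be found by a shortcut.

The closest earlier results concern the simplex method. Disser and Skutella [4] showed that the network simplex method can implicitly solve any problem in NP. Adler, Papadimitriou and Rubinstein [1] built a pivot rule whose path is PSPACE-complete to predict. Fearnley and Savani [5] proved PSPACE-completeness for the solution found by Dantzig's rule. Those constructions need growing dimension, and they exclude shortcuts only under complexity assumptions. They cannot go beyond PSPACE, because the methods run in polynomial space. We are not aware of a published lower bound for the general auction.

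We borrow three ideas: computing with arrival times, as in race logic [9]; simulating a Turing machine on a rotating tape [11]; and interleaving computations in a slowed circuit [8].

### 2.1 Transport problem

There are $M$ sinks with demands $d_i$ and $N$ sources, or *lots*, with supplies $s_j$. Both sum to $L$. The problem in [12] maximizes $\sum c_{ij}f_{ij}$ over feasible flows, with $c_{ij}<0$. We write $c_{ij}=-a_{ij}-a^*$ for a sufficiently large constant $a^*$, and call $a_{ij}$ a *toll*. An optimal plan minimizes the total toll.

At prices $p$, sink $i$ *sees* lot $j$ at $p_j+a_{ij}$. By complementary slackness, a feasible plan is optimal if, for some price vector, every sink uses only lots that it sees lowest.

### 2.2 General auction

A *claim* has an owner, a price and a quantity. The price $p_j$ of a lot is the least price of a claim on it, or its initial price if it has no claims. An unsatisfied sink $i$ bids on the lot $j$ that it sees lowest, at price

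$$b=\min_{j'\ne j}(p_{j'}+a_{ij'})-a_{ij}+\varepsilon. \tag{1}$$

If $i$ has no other arc, then $b=\infty$. Thus $b\ge p_j+\varepsilon$, and lot prices never fall.

The sink requests its unsatisfied demand, up to $s_j$. It takes available supply first, and then *evicts* what it needs from the lowest claims priced below $b$. Under the *Hungry Cannibal* (HC) rule, a claim of its own that it meets is absorbed whole and does not count toward the request.

We consider two schedules. In the *Jacobi* schedule, all unsatisfied sinks bid in each iteration. In the *Gauss–Seidel* schedule, only the lowest-numbered one does. With and without the HC rule, this gives four *variants*. Ties may be broken by any efficiently computable rule, and they do not affect our construction.

This description follows [12, Section 3.1]. Read literally, Step 1(c) of the claims phase in [12] can release more supply than a bid needs. The readings agree on our hard instances, since a bid that evicts another sink either draws on that claim alone or removes a claim of quantity one.

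### 2.3 Queue automata

An *automaton* has finitely many states, some accepting, an initial state $\sigma_0$, a transition map $\delta$ and a binary output map $\omega$. Its run with queue length $n$ is

$$w_0=\dots=w_{n-1}=0,\qquad \sigma_{l+1}=\delta(\sigma_l,w_l),\qquad w_{l+n}=\omega(\sigma_l,w_l).$$

We require

$$\delta(\sigma_0,1)=\sigma_0,\qquad \omega(\sigma_0,1)=0. \tag{2}$$

**Lemma 1.** *Let $\mathcal L$ be a binary language decidable in time $2^{O(|\xi|)}$. There are an automaton and a polynomial-time map $\xi\mapsto(n,T)$, with $n\ge3$ and $n,T\le 2^{O(|\xi|+1)}$, such that $\xi\in\mathcal L$ exactly when $\sigma_T$ is accepting.*

*Proof.* Let $\nu$ have binary expansion $1\xi10^{c(|\xi|+1)}$, for a large constant $c$. Start a Turing machine on a blank circular tape of $\nu$ squares, one of them marked. It can count the squares, recover $\xi$ and decide membership in $\nu^{c'}$ steps, for a constant $c'$.

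Encode each square, including the machine state if the head is there, by $\beta$ bits. Let the zero block denote a blank. The automaton keeps three consecutive squares in its finite control, initially with the head and the mark on the middle one. The others lie in the queue, so $n=\beta(\nu-3)$.

In $\beta$ steps the automaton writes its oldest square and reads a new one. Whenever the head is on the middle square, it performs a machine step, and it remembers acceptance. Hence $T=\beta(\nu+1)(\nu^{c'}+1)$ suffices. We use $\sigma_0$ only at step 0, when the bit read is 0, so we may impose (2). ∎

## 3 A transport problem that runs an automaton

Fix an automaton. Constants below may depend on it, but not on $n$ or $T$.

### 3.1 Description and terminology

After a short opening, exactly one unit of demand is unsatisfied, and evictions pass it from sink to sink. Two large lots, $A$ and $B$, hold a queue of unit claims called *cells*. The cell prices carry the data. In a *sweep*, the unsatisfied unit alternates between $A$ and $B$, and by (1) each bid copies the price of the next cell.

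The cells are split off, two at a time, from two large claims called *tails*. This is how a fixed number of sinks builds a long queue. A fixed set of unit lots evaluates a circuit that reads the front of the queue and writes to its back.

### 3.2 Circuit

Encode the automaton's states by bit strings whose first bit is 0 exactly for accepting states. Take a circuit of AND and NOT gates for $(\delta,\omega)$. Give AND gates delay 1 and NOT gates delay 2. Insert one-input AND gates so that the outputs are distinct gates and all paths from inputs to outputs have the same delay $D\ge1$. Feed the state outputs back to the state inputs.

Write $w(t)$ for the remaining input and $z_g(t)$ for the value of gate $g$. Let $u_g(t)$ be the conjunction of the inputs of $g$ at time $t-1$. Then

$$z_g(t)=u_g(t)\ \text{ for AND},\qquad z_g(t)=1-u_g(t-1)\ \text{ for NOT}.$$

Gate 1 carries the first state bit, and gate "out" carries the output bit $y(t)$.

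For $t\le0$, give all gates their values on input $(\sigma_0,1)$. These values are stationary by (2). The state $\sigma(t)$ and the output then satisfy

$$\sigma(t+D)=\delta(\sigma(t),w(t)),\qquad y(t+D)=\omega(\sigma(t),w(t)).$$

Set

$$h=(n-1)D-2,\qquad G=3h+1,\qquad t_0=G+h+1,\qquad t^*=t_0+TD.$$

Let $w(t)=1$ for $t<t_0$, and $w(t)=y(t-h-2)$ for $t\ge t_0$.

For $t\le t_0$ we have $\sigma(t)=\sigma_0$ and $y(t)=0$. Also, $w(t_0+lD)=y(t_0+(l-n+1)D)$ for $l\ge0$. Induction on $l$ gives $w(t_0+lD)=w_l$ and $\sigma(t_0+lD)=\sigma_l$. Therefore

$$z_1(t^*)=0\iff \sigma_T\text{ is accepting}. \tag{3}$$

### 3.3 Cell values

*Period* $t$ consists of sweeps $6t,\dots,6t+5$. The last cell written in sweep $k$ will have index

$$\kappa_k=k+3+2\min\{\lfloor k/6\rfloor,G\}\qquad(k\ge-1).$$

Call $k=0,6,\dots,6G$ the *growth sweeps*. Then $\kappa_k-\kappa_{k-1}$ is 3 for a growth sweep and 1 otherwise. Define the increasing sequence

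$$x_m=\begin{cases}
10m+4, & m=\kappa_{k-1}+1\text{ for a growth sweep }k,\\
10m+6, & m=\kappa_{k-1}+2\text{ for a growth sweep }k,\\
10m+2w(t), & m=6t,\ t\ge t_0,\\
10m+2, & \text{otherwise}.
\end{cases}$$

The indices in the third case are exactly $\kappa_{6t+1}=6(t+h+1)$ for $t\ge G$, so the cases are disjoint.

Write $[\tau,v]=\varepsilon\tau+v$, and call $\tau$ the *level* and $v$ the *offset*. Choose distinct rationals $\phi_g\in(0.5,0.6)$, with $\phi_1$ least. Let $\Delta$ be a common denominator of these numbers and $0.1$, and put

$$\varepsilon=10^4\Delta t^*.$$

All prices and tolls in this section have levels in $\mathbb Z/\Delta$ and integer offsets of absolute value at most $1000t^*$. The values seen by a sink are therefore integers, ordered first by level and then by offset. Until Section 4.3, all initial prices are $p^0=-4\varepsilon$.

### 3.4 Lots and sinks

Besides $A$ and $B$, there are a lot $U$ of supply 2, an *exit* $E$ of supply 1, and *control lots* of supply 1. There are three kinds of sinks. Only the arcs described here are present.

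**Rovers** have demand 1, and toll 0 on every lot other than $E$.

**Movers** have type $A$ or type $B$. All have toll 0 on $A$ and $B$, toll $[0.1,0]$ on $U$, and a toll that makes them see the empty exit at $[6t^*+2.5,0]$. Type $A$ also has toll $[0,-2]$ on each lot $K_r^A$ below. Type $B$ has toll $[-0.1,0]$ on each $K_r^B$.

**Residents** have demand 1 and toll 0 on a *home* lot. Each control lot has one resident. The lots $A$ and $B$ also have one each, called their *markers*.

In period $t$, a resident with phase $\phi$ and offset $v$ in Table 1 has *scheduled price* $[6t+\phi,v]$.

**Table 1.** Timetable, with $r=0,\dots,5$ and $k=6t+r$.

| Home | Phase | Offset in period $t$ |
|---|---|---|
| $S_r$ | $r-0.1$ | $x_{\kappa_{k+1}}$ |
| $K_r^A$ | $r$ | $10\kappa_{k+2}+7$ |
| $K_r^B$ | $r+0.1$ | $10\kappa_{k+1}+3$ |
| slow clocks $F_1,F_2$ | $0.7,\ 3.7$ | $60t$ |
| fast clocks $F_1',F_2'$ | $0.8,\ 3.8$ | $80t$ |
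| $R_g$, for each gate | $\phi_g$ | $60t+2u_g(t)$ |
| $Z$ | $2.5$ | $60t$ |
| $Q_g$, for each gate | $2+\phi_g$ | $60t+2z_g(t)$ |
| $I$ | $5.3$ | $60t+2w(t)$ |
| $B$ (marker) | $0$ | $10\kappa_{6t-1}+14$ |
| $A$ (marker) | $0$ | $10\kappa_{6t-1}+26$ |

The control lots will be visited in order of scheduled price. Suppose that, when a resident of phase $\phi$ is due, lot $j$ has level $6t+\phi+\lambda$. The resident *reads $j$ with constant $c$* if it has toll $[5-\lambda,c]$ on $j$.

It then sees $j$ at level $6t+\phi+5$. By (1), its bid on its home has level $6(t+1)+\phi$. The offset of that bid is the minimum, over the lots it reads, of the current offset plus the constant. We choose the reads so that this minimum is its offset for period $t+1$.

1. $F_1$ reads $F_2$ with constant 60, and $F_2$ reads $F_1$ with constant 0. The fast clocks do the same with 80. Any other resident can now obtain a term $60t+c$ or $80t+c$ by reading the next slow or fast clock.

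2. For fixed $c$, the number $10\kappa_{6t+c}$ is a minimum of one term of each form. So the clocks suffice for $Z$, the $K$ lots and the markers. They also suffice for $S_1,\dots,S_5$, whose offsets are $10\kappa_{k+1}+2$.

3. $S_0$ reads a fast clock and $Q_{\rm out}$ to obtain
$$\min\{80t+122,\ 60t+2y(t)+60(h+2)\}=x_{\kappa_{6t+7}}.$$
Indeed, the second term minus the first is $20(G-1-t)+2y(t)-2$. If $t+1<G$, the minimum is the first term, $10\kappa_{6t+7}+2$. Otherwise it is the second, which equals $x_{6(t+h+2)}$.

4. $I$ reads a slow clock and the lot $A$, whose price will then be $[6t+6,x_{6t+6}]$. It obtains
$$\min\{60t+62,\ x_{6t+6}\}=60(t+1)+2w(t+1).$$

5. $R_g$ reads, with constant 60, the lots $Q_{g'}$ or $I$ that carry the inputs of $g$. For an AND gate, $Q_g$ reads $R_g$ with constant 0.

Each NOT gate has one more control lot, an *inverter* $V_g$. It has two scheduled prices in each period:

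$$[6t+\phi_g,\ 60t+1]\quad\text{and}\quad[6t+3+\phi_g,\ 60t+2(1-u_g(t))].$$

Its resident has toll $[2,-2]$ on $R_g$, toll $[1.3+\phi_g,2]$ on $F_1$, and toll $[1.3+\phi_g,61]$ on $F_2$. For such a gate, $Q_g$ reads $V_g$ with constant 60. It meets the second price, and so obtains its own next offset.

Every read has $0<\lambda<4.8$. Hence all the tolls just given to residents away from home have level greater than $0.2$.

Finally, the resident of $Z$ has an arc to the exit, which it sees at

$$[6t^*+3+\phi_1,\ 60t^*+1]. \tag{4}$$

### 3.5 Regular states

A state is *regular for sweep $k$* if one rover is the only unsatisfied sink, $E$ is empty, and the other lots are filled by the following claims.

- **The lot $U$** holds a mover's unit claim at $[k-0.1,10\kappa_{k-1}+3]$ and a rover's claim at $[k-0.1,x_{\kappa_k}]$. The mover has type $A$ exactly when $k$ is odd.
- **Cell $m$**, for $k\le m\le\kappa_{k-1}$, is a mover's unit claim at $[k,x_m]$. It lies in $A$ if $m-k$ is even and in $B$ otherwise. Its owner has type $A$ exactly when $m$ is even.
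- **The tail of $B$** belongs to a mover of type $B$ and has price $[k,10\kappa_k+3]$. A rover also holds a claim on $B$ at $[k,10\kappa_k+5]$.
- **The tail of $A$** belongs to a mover of type $A$ and has price $[k,10\kappa_{k+1}+5]$. A rover also holds a claim on $A$ at $[k,10\kappa_{k+1}+7]$.
- **Each resident** holds its home at its first scheduled price of level at least $k-0.1$.

Each tail has quantity 2 plus the number of growth sweeps $k'\ge k$. Without the HC rule, a tail may consist of several claims with the same owner and price. A mover may own many cells.

## 4 Mathematical results

### 4.1 Simulation of the automaton

From a regular state, only one sink is unsatisfied at any time, so the schedule is irrelevant.

#### 4.1.1 Control lots follow the timetable

**Lemma 2.** *Suppose a rover bids on a control lot of level $\tau$ in a period $t\le t^*$, with a bid of level below $\tau+2$. Suppose the resident's other lots have the prices prescribed in Section 3.4. Unless the lot is $Z$ and $t=t^*$, the resident bids its next scheduled price on its home and evicts the rover.*

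*Proof.* The evicted resident sees its home at the rover's bid, and every other lot at level at least $\tau+2$. It therefore returns home. For the lots of Table 1, its bid was computed above. The exit does not affect $Z$ when $t<t^*$, since a clock is then seen at level $6t+7.5$, which is below (4).

Consider the first visit to an inverter in period $t$. The resident sees $F_1$ at $[\tau+2,60t+2]$ and $F_2$ at level $\tau+5$. If $u_g(t)=1$, then $R_g$ comes after $V_g$ in price order and is seen at $[\tau+2,60t]$. If $u_g(t)=0$, then $R_g$ has already been visited and is seen at level $\tau+8$. In both cases the bid is $[\tau+3,60t+2(1-u_g(t))]$.

At the second visit, with $\tau=6t+3+\phi_g$, the resident sees $F_2$ at $[\tau+2,60t+61]$ and its other two lots at level $\tau+5$. It bids $[\tau+3,60(t+1)+1]$. ∎

#### 4.1.2 Each sweep advances the queue

**Theorem 1.** *For $0\le k\le6t^*+1$, the auction passes from a regular state for sweep $k$ to one for sweep $k+1$, with or without the HC rule. For $k=6t^*+2$, it follows the same steps up to the visit to $Z$.*

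*Proof.* Write $k=6t+r$. Movers see the exit above level $k$, so it will not affect their bids.

*Step 1: the cells.* The rover sees $U$ lowest and $S_r$ next. It bids $[k+0.9,x_{\kappa_{k+1}}]$ on $U$ and evicts the mover there. Movers now see $U$ at $[k,x_{\kappa_k}]$ and $B$ no higher than $[k,10\kappa_k+3]$. They see every $K$ lot above both values.

For each $m$ with $k\le m<\kappa_k$, there is a unit claim at $[k,x_m]$. It lies in $A$ if $m-k$ is even and in $B$ otherwise. In a growth sweep, the last two of these claims are the markers. All the others are cells.

We show inductively that these claims are evicted in order, and that the bidder for position $m$ has type $B$ exactly when $m$ is even. That bidder sees $[k,x_m]$ lowest and $[k,x_{m+1}]$ next. The second value comes from the other large lot, or from $U$ if $m+1=\kappa_k$. It therefore bids $[k+1,x_{m+1}]$ on the lot of position $m$. This creates cell $m+1$ of the next state, with the required lot and type.

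If the evicted claim is a cell, its owner has the opposite type and bids next.

If it is a marker, the marker sees its home at level $k$ and the clocks at level $k+5$. It returns home at its next scheduled price and evicts one unit of the tail. Since $k$ is even, the mover that entered $B$ had type $A$, and the one that entered $A$ had type $B$. So the tail's owner again has the opposite type. Each tail thus loses one unit in a growth sweep.

After the last position, the unsatisfied mover sees $U$ lowest and the tail of $B$ next. It bids $[k+0.9,10\kappa_k+3]$ on $U$ and evicts the older rover claim. Since $\kappa_k\equiv k+1\pmod2$, this mover has the type required for sweep $k+1$.

*Step 2: the lot $S_r$.* The unsatisfied rover sees $S_r$ lowest and $B$ next, so Lemma 2 applies.

*Step 3: the tail of $B$.* The rover now sees the tail of $B$ lowest and the tail of $A$ next. It bids $[k+1,10\kappa_{k+1}+5]$ on $B$ and evicts one unit of the tail.

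The only other claims of level $k$ in $B$ are the old rover claim and possibly the marker. The marker is among them exactly when $r=0$ and $t>G$. Its offset is then $10\kappa_k+4$, between those of the tail and the rover.

While any of these claims remains, the tail's owner sees $B$ no higher than $[k,10\kappa_k+5]$. Its second-lowest value is $[k,10\kappa_{k+1}+3]$, from $K_r^B$. It therefore rebuilds the tail, with unchanged quantity, at $[k+1,10\kappa_{k+1}+3]$. This takes one bid with the HC rule, and one bid per unit without it.

The last unit evicts the next claim. If that is the marker, the marker returns at its next scheduled price and evicts the old rover. In either case a rover is left unsatisfied.

*Step 4: the tail of $A$.* That rover sees $A$ lowest and $K_r^A$ next, and bids $[k+1,10\kappa_{k+2}+7]$ on $A$. The tail's owner sees $A$ no higher than $[k,10\kappa_{k+1}+7]$, and sees $K_r^A$ next, at $[k,10\kappa_{k+2}+5]$. The marker, if it still has level $k$, has offset $10\kappa_{k+1}+6$. As in Step 3, the tail is rebuilt at $[k+1,10\kappa_{k+2}+5]$ and the old rover is evicted. The price of $A$ is now $[k+1,x_{k+1}]$, as the resident of $I$ requires.

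*Step 5: the other control lots.* The lot $U$ has level $k+0.9$. The rover visits the control lots with levels in $[k,k+0.9)$ in price order. Its bids have level at most $k+1.9$, so Lemma 2 applies to each visit in turn. The resulting state is regular for sweep $k+1$. ∎

#### 4.1.3 The returned plan is optimal exactly when the automaton accepts

**Theorem 2.** *Start from a regular state for a sweep $k\le6t^*$. If $\sigma_T$ is accepting, the auction returns an optimal plan. Otherwise it returns a plan at least $\varepsilon/10$ from optimal.*

*Proof.* By Theorem 1, a rover visits $Z$ in period $t^*$. It sees $Q_1$ next, so it bids

$$[6t^*+3+\phi_1,\ 60t^*+2z_1(t^*)].$$

The evicted resident compares this price with (4).

If $z_1(t^*)=1$, the resident takes the exit and the auction ends. A mover then holds a unit of $U$, and a rover holds a unit of $A$. Exchanging these units lowers the total toll by $\varepsilon/10$.

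If $z_1(t^*)=0$, the resident returns to $Z$ at level $6t^*+4+\phi_1$ and evicts the rover. No resident reads $Z$. The rover visits the lots $Q_g$ as before, bids on $U$, and evicts the mover there. That mover sees $E$ at level $6t^*+2.5$ and all other lots at level at least $6t^*+3$. It takes the exit, and the auction ends.

In this second plan, movers use only $A$, $B$ and $E$. Rovers use only $A$, $B$ and $U$, and all residents are at home. Define dual prices to be 0 on $A$, $B$ and $U$, and $[0.1,0]$ on the control lots. Price $E$ so that movers see it at 0.

At these prices, movers, rovers and markers see the lots they use at 0, and see no lot below 0. Every other resident sees its home at $[0.1,0]$ and its other lots at level above $0.2$. This includes the exit, which the resident of $Z$ sees at level $0.5+\phi_1$. The plan is therefore optimal, and (3) completes the proof. ∎

### 4.2 Initialization from empty claim lists

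Take a regular state for sweep 0, with a separate mover for each mover claim, and run six sweeps with the HC rule. This takes a bounded number of bids. In the resulting state, again give each mover claim to a separate mover of the same type.

Call this state $\mathcal S$. It is regular for sweep 6, and it determines the demands and supplies of the *core problem*. Every core sink except one rover has a single claim in $\mathcal S$.

The starting claims had levels below $5.9$, and those of $\mathcal S$ have levels at least $5.9$. So every claim of $\mathcal S$ was made during the six sweeps. Number their owners $1,\dots,\rho$ in the order in which the claims were made. Let $j_i$ be the lot of claim $i$, and let $p^i$ be the price vector just before that bid. Then:

- (i) At $p^i$, sink $i$ sees $j_i$ lowest by a margin of at least 1, and (1) gives the price of its claim.
- (ii) The vectors are integral, $p^1\le\dots\le p^\rho$, and $p_j^i>p^0+3\varepsilon$ for $j\ne E$.
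- (iii) Each $p^i_j$ is at most the price of $j$ in $\mathcal S$, strictly so for $j=j_i$.

Strictness in (iii) holds on unit lots because each bid raises the price. It holds on $A$, $B$ and $U$ because they have level at most 5 whenever they receive a bid in these sweeps.

**Theorem 3.** *One can add a bounded number of sinks and lots to the core problem so that the following hold.*

*(a) From empty claim lists and initial prices $p^0$, each of the four variants reaches $\mathcal S$ on the core. All added sinks are then satisfied, and every added lot adjacent to a core sink has price $\infty$.*

*(b) All feasible plans agree on the added arcs, and send no flow between core vertices and added vertices.*

*Proof.* A *dump* for a sink is a new lot adjacent only to that sink, with supply equal to its demand. Add the following.

- For each $i\le\rho$, add a *placeholder* of demand $d_i$ with toll 0 on $j_i$. Give it a dump that it sees at $\hat b_i-\varepsilon$, where $\hat b_i=p^i_{j_i}+i/(\rho+1)$.
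- For each core lot $j\ne E$, add a *filler* with toll 0 on $j$ and toll $\varepsilon/2$ on a dump. Its demand equals that of the last placeholder for $j$.
- For each $i\le\rho$, add a unit lot $P_i$, which sink $i$ sees at the second-lowest value it saw at $p^i$. Add a unit *blocker* whose only arc goes to $P_i$, with toll 0.

Suppose first that the sinks enter one at a time in this order: fillers, placeholders $1,\dots,\rho$, core sinks $1,\dots,\rho$, blockers, and the remaining rover.

Each filler bids $p^0+3\varepsilon/2$ on its core lot. By (ii), placeholder $i$ prefers that lot to its dump, and bids $\hat b_i$. The last placeholder for a lot evicts the whole filler, which goes to its dump.

When core sink $i$ enters, the earlier placeholders have been replaced. By (ii) and (iii), its own placeholder is the unique lowest claim on $j_i$, and every other core lot $j$ has price at least $p^i_j$. Since $\hat b_i<p^i_{j_i}+1$, sink $i$ still prefers $j_i$ by (i). The lot $P_i$ supplies the same second-lowest value as before. Sink $i$ therefore makes exactly its claim in $\mathcal S$. The evicted placeholder sees $j_i$ above its dump, and goes to the dump.

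The blockers then bid $\infty$, which gives (a) for this order of entry.

It remains to enforce the order. For the $\mu$-th sink $e$ in the order, add lots $W_1,\dots,W_\mu$ and sinks $e_1,\dots,e_\mu$, all of weight $d_e$. The only arc of $e_1$ goes to $W_1$, with toll 0. For $l\ge2$, sink $e_l$ has toll 0 on $W_{l-1}$ and toll $\varepsilon$ on $W_l$. Give $e$ an arc to $W_\mu$ with toll $\varepsilon$ below its least other toll, and write $e_{\mu+1}=e$.

For the Gauss–Seidel schedule, number the newly added sinks first, in order along each chain. Number the others in their order of entry. Every $W$ lot then has price $\infty$ before any other sink bids.

For the Jacobi schedule, in iteration 1 each $e_{l+1}$ makes a finite bid on $W_l$, while $e_1$ bids $\infty$ on $W_1$. Inductively, $e_l$ takes $W_l$ at price $\infty$ in iteration $l$, leaving $e_{l+1}$ unsatisfied. So $e$ enters in iteration $\mu+1$. Simultaneous bids on dumps or in other chains do not affect it. This proves (a).

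In any feasible plan, $e_1$ fills $W_1$, hence $e_2$ fills $W_2$, and so on. Each blocker must then fill its $P_i$. Each dump takes the whole demand of its only neighbor. This proves (b). ∎

### 4.3 Complexity of the general auction

From now on the graph is complete, $N\ge2$, the initial prices are zero, and one step size is used throughout the run. Let $C=\max|c_{ij}|$.

#### 4.3.1 Integer weights bound the number of iterations

**Theorem 4.** *With integer weights, each variant ends within $4L(C/\varepsilon+1)$ iterations.*

*Proof.* Consider a finite initial part of the run. Choose a lot $j^*$ with available supply at the start of its last iteration. No claim has been evicted from $j^*$ before then.

While $p_{j^*}=0$, bids on other lots are at most $C+\varepsilon$. So the first bids on $j^*$, and hence its later price, are at most $2(C+\varepsilon)$. It follows that bids on other lots are at most $3(C+\varepsilon)$, and bids on $j^*$ are at most $4(C+\varepsilon)$.

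The sum of price times quantity over all claims is therefore at most $4L(C+\varepsilon)$. No bid lowers this sum. The first bid processed in each iteration raises it by at least $\varepsilon$, since quantities are integers. ∎

#### 4.3.2 Predicting optimality is EXPTIME-complete

**Theorem 5.** *There are constants $M\ge N$ for which the following problem is EXPTIME-complete, for each of the four variants. The input is a transport problem on $K_{M,N}$ with integer weights and costs, and an integer step size, all in binary. The question is whether the general auction, run from zero prices without $\varepsilon$-scaling, returns an optimal plan.*

*The problem remains hard under the promise that the returned plan is either optimal or at least $\varepsilon/10$ from optimal.*

*Proof.* For membership, simulate the run, which takes exponential time by Theorem 4, and compare the returned cost with the optimum.

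For hardness, we use two standard facts. By padding, some EXPTIME-complete language is decidable in time $2^{O(|\xi|)}$. By the time hierarchy theorem [6], some language is decidable in time $2^{O(|\xi|)}$ but not in time $O(2^{|\xi|})$. Let $\mathcal L$ be their disjoint union, and fix its automaton from Lemma 1.

Given $\xi$, build the problem of Theorem 3. The numbers of sinks and lots depend only on the automaton. The core has eight more sinks than lots, and Theorem 3 adds equally many of each, so $M\ge N$. The tolls and weights depend only on $n$, $T$ and the first six sweeps, so they are computable in polynomial time. By Theorems 2 and 3, the returned plan is optimal if $\xi\in\mathcal L$, and at least $\varepsilon/10$ from optimal otherwise.

We now make the graph complete. Let the integer $\Gamma=O(\varepsilon t^*)$ bound $\varepsilon$ and the absolute values of all tolls and finite prices in the run. Give each missing arc the toll $H=10(M+N)\Gamma$.

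Such an arc is seen no lower than $H-\Gamma$. By (1) and induction, the $l$-th bid that was formerly infinite is now at least $H-2l\Gamma$. There are at most $N$ such bids. Thus every value formerly absent or infinite is seen above $2\Gamma$, while every formerly finite value is at most $2\Gamma$. All choices and all formerly finite bids are unchanged.

A feasible plan is optimal exactly when no simple cycle in its residual graph lowers the total toll. The returned plan uses no new arc, so a cycle through a new arc has toll at least $H-(M+N)\Gamma>0$. Optimality is therefore unchanged as well.

Finally, add $4\varepsilon$ to all initial prices, multiply the tolls and $\varepsilon$ by $\rho+1$, and convert the tolls to negative costs. These changes preserve the run, and they give integer data and zero initial prices. The instance satisfies

$$L=\Theta(n),\qquad C/\varepsilon=O(t^*),\qquad L,\ C,\ \varepsilon\le2^{O(|\xi|+1)}. \tag{5}$$

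∎

The theorem also applies to the squared Euclidean cost in a fixed dimension. Place source $j$ at the $j$-th unit vector of $\mathbb R^N$, and sink $i$ at $-\tfrac12(a_{i1},\dots,a_{iN})$. Their squared distance is $a_{ij}$ plus a term depending only on $i$. Such terms affect neither bids nor optimality.

#### 4.3.3 No implementation runs in polynomial time

**Corollary 1.** *In the setting of Theorem 5, the following hold for each variant.*

*(a) For some $\gamma>0$, no deterministic algorithm computes the returned cost in time $(LC/\varepsilon)^\gamma$ times a polynomial in the input length.*

*(b) No polynomial-space algorithm computes it, unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.*

*(c) On the constructed instances, the auction takes $\Theta(LC/\varepsilon)$ iterations, and its claim lists simultaneously hold $\Theta(L)$ distinct prices.*

*Proof.* The optimal cost is computable in polynomial time, so the returned cost decides $\mathcal L$. This proves (b). By (5), a sufficiently small $\gamma$ would allow $\mathcal L$ to be decided in time $O(2^{|\xi|})$, contrary to its choice. This proves (a).

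After the last growth sweep there are $2G+3=\Theta(L)$ cells with distinct prices, and each sweep makes a bid for every cell. At least $t^*-G\ge t^*/4$ such sweeps remain. Together with (5) and Theorem 4, this proves (c). ∎

## 5 Numerical example

Table 2 traces Step 1 of sweep 0 by hand. Here $\kappa_{-1}=0$, $\kappa_0=3$ and $\kappa_1=4$. The single cell has offset 2, the markers have offsets 14 and 26, and the tails have offsets 33 and 45.

**Table 2.** The first growth sweep.

| Bidder | Seen lowest | Seen next | Bid | Evicts |
|---|---|---|---|---|
| rover | $U$: $[-0.1,3]$ | $S_0$: $[-0.1,42]$ | $[0.9,42]$ | mover in $U$ |
| type $B$ | $A$: $[0,2]$ | $B$: $[0,14]$ | $[1,14]$ | cell 0 |
| type $A$ | $B$: $[0,14]$ | $A$: $[0,26]$ | $[1,26]$ | marker, which evicts a tail unit |
| type $B$ | $A$: $[0,26]$ | $U$: $[0,32]$ | $[1,32]$ | marker, which evicts a tail unit |
| type $A$ | $U$: $[0,32]$ | $B$: $[0,33]$ | $[0.9,33]$ | rover |

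One cell has become three. The HC rule does not prevent the splitting, because each tail's owner prefers a different lot at the moment it loses a unit.

## 6 Conclusions

Claim lists spare the general auction an explicit expansion into unit weights, but the bidding can recreate that expansion and use it as memory. Without $\varepsilon$-scaling, the termination theorem of [12] therefore cannot be strengthened to a polynomial bound on time or on claim list length, even for a fixed number of sinks and sources. The time bound remains impossible under any acceleration that preserves the output of one of the four variants.

Our instances have exponentially large $L$ and $C/\varepsilon$, and we have not tried to minimize $M$ and $N$. They do not bear on the typical performance measured in [12]. We leave open the complexity of prediction when the problem size grows and either $C/\varepsilon$ is polynomially bounded or $\varepsilon$-scaling is used.
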